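# Compressive Learning of Gaussian Mixtures with Unknown Covariances and No Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive learning replaces a data set by a short vector of random Fourier moments and fits a model to this sketch. A standard application is the Gaussian mixture with unknown covariances, where experiments suggest that a constant number of moments per parameter is enough. The available stability theory for mixtures, however, requires a known common covariance and well-separated means. We remove both assumptions. For mixtures of $k$ Gaussians in $\mathbb R^d$ with covariance eigenvalues in $[1,\kappa]$, we first show that decoding any Fourier sketch can amplify errors by a factor of order $(\kappa d)^{2k-1}$ in total variation. We then prove that random frequencies attain this factor uniformly over the model, up to a constant depending only on $k$. The number of frequencies is an absolute constant times the number of parameters, plus a term logarithmic in the range of the means. When the means are separated, a somewhat larger sketch makes the factor nearly linear in $k\kappa d$. The main tool is a Lipschitz bound on the total variation distance between two Gaussian mixtures in terms of their first $4k-2$ moments.

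## 1 Introduction

Fitting a Gaussian mixture by likelihood methods takes many passes over the data. Compressive learning instead evaluates the empirical characteristic function at $m$ random frequencies, discards the data, and looks for a mixture that matches these $m$ numbers. Such a sketch is computed in one pass and can be merged across machines. Keriven et al. (2018) developed the method for mixtures with unknown diagonal covariances, and observed that it succeeds once $m$ is proportional to the number of parameters.

The theory of the method rests on a stability inequality: the distance between two mixtures should be at most a constant times the distance between their sketches. This inequality makes a sketch of fixed size consistent at the parametric rate and robust to misspecification. To our knowledge, it has been established for Gaussian mixtures only when the components are separated translates of one known Gaussian. Whether it holds for the model used in practice, and at what sketch size, has remained open.

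The difficulty comes from components that nearly coincide. By the heat equation, a small change in a covariance can be imitated by splitting a mean. Two mixtures can therefore be much closer than their parameters suggest (Ho and Nguyen, 2016), and arguments that first recover the parameters lose a power of the error. We avoid this loss by working directly with the difference of the two mixtures, through inequalities that hold however much its terms cancel.

### 1.1 Related work

The guarantee of Keriven et al. (2018) for mixtures is stated in a kernel metric, with an additive error that vanishes only as the sketch grows. Gribonval et al. (2021a) introduced the general stability framework. For a known covariance, Gribonval et al. (2021b) obtained stable sketches of size $k^2d$, up to logarithms, when the means are separated by order $\sqrt{d\log k}$. Their sketch size becomes exponential in $d$ at separation $\sqrt{\log k}$. Belhadji and Gribonval (2024) removed the importance sampling from that analysis, and Poon et al. (2023) obtained a size linear in $k$ for recovering one fixed mixture. Both works assume separation and a known covariance. Injectivity of generic analytic sketches follows from dimension counting (Amir et al., 2023), but this gives no stability bound.

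Another line of work compares mixtures through polynomial moments. In one dimension, $4k-2$ moments identify a mixture with polynomial loss of accuracy (Kalai et al., 2010; Moitra and Valiant, 2010). For identity covariances and bounded means, Doss et al. (2023) showed that moment distance and Hellinger distance are equivalent. For unknown covariances, Liu and Moitra (2021) and Bakshi et al. (2022) proved Hölder-type bounds. Liu and Moitra (2022) reached an error that is linear up to logarithms, under a lower bound on the weights and further regularity conditions. Our moment inequality is exactly linear, allows arbitrary weights, and uses the smallest possible number of moments. Unlike those results, its constant can grow polynomially with $d$.

Several of our techniques come from earlier work. Liu and Moitra (2021) isolate components by applying differential operators to a generating function. Wronskians were used to study exponential sums by Voorhoeve and van der Poorten (1975). Our use of logarithmic derivatives follows Nazarov's (1993) proof of the Turán lemma. The passage to a uniform bound uses the small-ball method (Koltchinskii and Mendelson, 2015) with the large ghost sample of Komlós et al. (1992).

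### 1.2 Our contributions

Let $D$ denote the number of parameters of the model.

- **Limits of Fourier sketches (Section 3).** For unrestricted covariances and $d\ge16k$, no choice of frequencies has a stability constant below $\frac12(\kappa d/(25k))^{2k-1}$ (Theorem 1). Any stable sketch needs at least $D/2$ frequencies (Proposition 2).
- **Optimal sketches without separation (Section 4.1).** Apart from a term logarithmic in the range of the means, $O(D)$ random frequencies give the stability constant $C_k(\kappa d)^{2k-1}$ (Theorem 3). This means $O(kd)$ frequencies for diagonal covariances and $O(kd^2)$ for full ones.
- **Polynomial dependence on $k$ under separation (Section 4.2).** At separation of order $\sqrt{\kappa d\log k}$, a sketch of size $\widetilde O(kD)$ has stability constant $\widetilde O(k\kappa d)$, still with unknown covariances (Theorem 5).
- **A Lipschitz moment inequality (Section 4.3).** The first $4k-2$ moments control total variation linearly (Theorem 6).

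**Organization.** Section 2 defines the model and the sketch. Section 3 gives the negative results and Section 4 the positive ones. Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Background

### 2.1 Mixture model

Fix $R>0$, $\kappa>1$, and a linear space $\mathcal V$ of symmetric $d\times d$ matrices containing $I$. Typical choices are all symmetric matrices, the diagonal matrices, or the multiples of $I$. The model is

$$
\mathcal G=\Big\{\sum_{j=1}^k w_j\,\mathcal N(\mu_j,\Sigma_j):\ w_j\ge0,\ \sum_jw_j=1,\ |\mu_j|\le R,\ \Sigma_j\in\mathcal V,\ I\preceq\Sigma_j\preceq\kappa I\Big\}.
$$

It has $D=k(d+\dim\mathcal V+1)-1$ parameters. Components may coincide and weights may vanish. We write $\|\nu\|_1$ for the total variation norm of a signed measure, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

### 2.2 Fourier sketches

Let $\varphi_\nu(\omega)=\int e^{i\omega\cdot x}\,d\nu(x)$. Frequencies $\omega_1,\dots,\omega_m$ define the sketch

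$$
A\nu=m^{-1/2}\big(\varphi_\nu(\omega_1),\dots,\varphi_\nu(\omega_m)\big)\in\mathbb C^m .
$$

Given the sketch $y$ of an empirical distribution, the usual decoder returns a minimizer $\widehat P$ of $\|AP-y\|$ over $P\in\mathcal G$.

### 2.3 Stability

We call $A$ *$\Lambda$-stable* on a set of distributions if

$$
\mathrm{TV}(P,Q)\le\Lambda\,\|AP-AQ\|
$$

for all $P,Q$ in the set. This is the lower restricted isometry property of Gribonval et al. (2021a), with total variation as the metric. The reverse bound $\|AP-AQ\|\le2\,\mathrm{TV}(P,Q)$ always holds, so a stable sketch is a bi-Lipschitz embedding.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $g\sim\mathcal N(0,I_d)$, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

## 3 Limits of Fourier sketches

### 3.1 Preliminaries and intuition

Let $p=2k-1$. Up to normalization, $e^{-u^2/2}(1-e^{-u^2/(2p)})^p$ is the difference of the characteristic functions of two univariate $k$-mixtures. It vanishes to order $4k-2$ at the origin, so these mixtures share $4k-3$ moments.

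Now place this pair along a hidden direction, as in Diakonikolas et al. (2017), with variance $\kappa$ in all other directions. Frequencies much longer than $\kappa^{-1/2}$ are typically damped. Shorter ones typically have a component of only about $(\kappa d)^{-1/2}$ along the hidden direction. Neither kind sees much of the difference.

### 3.2 Main results

**Theorem 1.** *Let $\mathcal V$ contain all symmetric matrices, and let $\kappa\ge2$ and $d\ge16k$. For any $m$ and any frequencies, if $A$ is $\Lambda$-stable on $\mathcal G$, then*

$$
\Lambda\ge\frac12\Big(\frac{\kappa d}{25k}\Big)^{2k-1}.
$$

Enlarging the sketch therefore cannot improve the exponent. The next result limits how small the sketch can be.

**Proposition 2.** *For any $\mathcal V$, if $A$ is $\Lambda$-stable on $\mathcal G$, then*

$$
2m\ge D\qquad\text{and}\qquad 2m\log(1+4k\Lambda)\ge kd\,\log\frac{R}{4k\sqrt{kd}} .
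$$

The proofs are in Appendices B.1 and B.2.

## 4 Optimal choice of the sketch

Fix a bandwidth $s\ge\sqrt{\kappa d}$, and draw the frequencies as independent copies of

$$
\omega=\tau g/s,\qquad \tau\sim\mathrm{Unif}[1/2,1]\ \text{independent of } g. \tag{1}
$$

The factor $\tau$ keeps the frequencies from concentrating on a sphere. Keriven et al. (2018) recommended such radial spreading on empirical grounds.

### 4.1 Stability without separation

**Theorem 3.** *Let $\delta\in(0,1)$ and*

$$
m\ge C\big\{D+kd\log(1+R/s)+\log(1/\delta)\big\}.
$$

*With probability at least $1-\delta$, the sketch is $\Lambda$-stable on $\mathcal G$ with $\Lambda=\exp((2k)^C)\,s^{4k-2}$.*

The choice $s=\sqrt{\kappa d}$ matches Theorem 1 up to a factor depending only on $k$. For fixed $\delta$, the sketch size matches Proposition 2 up to an absolute constant whenever $kd\log(1+R/s)=O(D)$. For full covariances this allows $R$ to be exponential in $d$. For any $\mathcal V$ and $R$, the choice $s=\max\{R,\sqrt{\kappa d}\}$ gives a stable sketch of size $O(D)$.

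**Corollary 4.** *Fix frequencies for which the conclusion of Theorem 3 holds. Let $y$ be the sketch of $n$ independent observations from an arbitrary distribution $\pi$. Then*

$$
\mathbb E\,\mathrm{TV}(\widehat P,\pi)\le(1+4\Lambda)\inf_{P\in\mathcal G}\mathrm{TV}(P,\pi)+\frac{2\Lambda}{\sqrt n}.
$$

A sketch whose size does not depend on $n$ thus attains the rate $n^{-1/2}$ uniformly over $\mathcal G$, including at its singular points. Both statements are proved in Appendix B.4.

### 4.2 Stability under separation

The examples behind Theorem 1 have coinciding means. Separating the means removes the exponential dependence on $k$.

**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal G_{\rm sep}\subset\mathcal G$ consist of the mixtures whose means are pairwise at least $C_1s\sqrt{\log 2k}$ apart. If*

$$
m\ge Ck\log^2(2k)\big\{D\log(2k)+kd\log(1+R/s)+\log(1/\delta)\big\},
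$$

*then with probability at least $1-\delta$ the sketch is $\Lambda$-stable on $\mathcal G_{\rm sep}$ with $\Lambda=Ck\log(2k)\,s^2$.*

For diagonal covariances and bounded $\kappa$, this gives size $\widetilde O(k^2d)$ at separation $O(\sqrt{d\log 2k})$. These are the orders that Gribonval et al. (2021b) require for a known covariance. The proof is in Appendix B.5.

### 4.3 Total variation and moments

Both theorems rest on an inequality that does not involve sketching. For $\theta=(\mu,\Sigma)$ with $\Sigma$ symmetric, define

$$
|\theta|=\max\big\{|\mu|,\ \|g^\top\Sigma g\|_2^{1/2}\big\}.
$$

This quantity is subadditive, and $\|g^\top\Sigma g\|_2^2=(\operatorname{tr}\Sigma)^2+2\|\Sigma\|_F^2$.

Let $\nu=\sum_jc_j\mathcal N(\mu_j,\Sigma_j)$ have real coefficients, and write $\theta_j=(\mu_j,\Sigma_j)$. Given a reference $\theta_*=(\mu_*,\Sigma_*)$, define homogeneous polynomials $a_\ell$ of degree $\ell$ by

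$$
\sum_jc_j\exp\Big((\mu_j-\mu_*)\cdot u+\tfrac12u^\top(\Sigma_j-\Sigma_*)u\Big)=\sum_{\ell\ge0}a_\ell(u). \tag{2}
$$

**Theorem 6.** *Let $K\ge2$ and $b\ge1$. Suppose that $\nu$ has at most $K$ components, with $\Sigma_j\succeq I$ and $|\theta_j-\theta_*|\le b$. Then*

$$
\|\nu\|_1\le\exp(K^C)\max_{0\le\ell\le2K-2}b^{2K-2-\ell}\,\|a_\ell(g)\|_2 .
$$

For $P,Q\in\mathcal G$, take $\nu=P-Q$, $K=2k$, $\theta_*=0$ and $b=R+2\sqrt{\kappa d}$. Then $\ell!\,a_\ell(u)$ is the difference of the $\ell$th moments in direction $u$, so $4k-2$ moments control total variation linearly. Section 3.1 shows that $4k-3$ moments do not even identify the mixture.

The proof, in Appendix B.3, repeatedly splits the components into clusters. Restricting to a random line shows that the moments of each cluster are controlled by those of the whole. Once a cluster is small, a Hermite expansion bounds its total variation norm.

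## 5 Discussion

A number of Fourier moments proportional to the number of parameters suffices for stable recovery of Gaussian mixtures with unknown covariances and no separation. For full covariances and fixed $k$, the best stability constant is of order $(\kappa d)^{2k-1}$.

Three questions remain. Our guarantees concern the global minimizer of a nonconvex problem, and we do not give an efficient decoder. We have not optimized the factor $\exp((2k)^C)$. Finally, Theorem 1 uses full covariances, so the best exponent for diagonal covariances may be smaller.

## A Technical lemmas

We first state the published results that we use.

**Lemma 7** (Janson, 1997; Carbery and Wright, 2001). *Let $p$ be a nonzero real polynomial of degree at most $\ell\ge1$. For $r\ge2$ and $\varepsilon>0$,*

$$
\|p(g)\|_r\le(r-1)^{\ell/2}\|p(g)\|_2,\qquad \mathbb P\big(|p(g)|\le\varepsilon\|p(g)\|_2\big)\le C\ell\varepsilon^{1/\ell}.
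$$

**Lemma 8** (Kalai et al., 2010). *A nonzero real linear combination of $K$ univariate Gaussian densities has at most $2K-2$ sign changes.*

The published statement bounds the number of zeros when the variances are distinct. Sign changes survive small perturbations, so ties are allowed here.

**Lemma 9** (see Nazarov, 1993). *For $z_1,\dots,z_L\in\mathbb C$ and $\lambda>0$, the set of $\tau\in\mathbb R$ with $|\sum_j(\tau-z_j)^{-1}|>\lambda$ has measure at most $CL/\lambda$.*

**Lemma 10** (Warren's bound; see Goldberg and Jerrum, 1995). *Any $M\ge v$ polynomials of degree at most $L$ in $v$ real variables realize at most $(8eLM/v)^v$ sign vectors in $\{-1,0,1\}^M$.*

**Lemma 11** (Vapnik's inequality; see Anthony and Shawe-Taylor, 1993). *Suppose that every event in a class has probability at least $p$, and that the class induces at most $\Pi$ patterns on any $2m$ points. With probability at least $1-4\Pi e^{-mp/16}$, every event contains at least $mp/2$ of $m$ independent sample points.*

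The remaining lemmas are proved in Appendices B.6–B.9. They concern functions

$$
F(t)=\sum_{j=1}^Kc_je^{q_j(t)},\qquad q_j(t)=x_jt+y_jt^2/2,\qquad c_j,x_j,y_j\in\mathbb R .
$$

Let $F_J$ be the sum over $j\in J$, and let $M(F,r)=\max_{|t|\le r}|F(t)|$ over complex $t$. All four lemmas assume that $T\ge2$, $K\le T$ and $|y_j|\le T$. We write $a\lesssim_T b$ for $a\le\exp(T^C)\,b$.

**Lemma 12** (Growth). *If $|x_j|\le\xi$ with $\xi\ge1$, then $M(F,r)\le\exp(T^Cr(r+\xi))\,M(F,1)$ for all $r\ge1$.*

**Lemma 13** (Splitting). *Suppose that $|x_j|\le T$, and that $\max\{|x_j-x_{j'}|,|y_j-y_{j'}|\}\ge1/T$ for all $j\in J$ and $j'\notin J$. Then $M(F_J,1)\lesssim_T M(F,1)$.*

**Lemma 14** (Taylor coefficients). *If $|x_j|\le T$, then $M(F,1)\lesssim_T\max_{\ell\le2K-2}|F^{(\ell)}(0)|/\ell!$.*

**Lemma 15** (Small values). *Partition the indices into groups $\Gamma$, each with a real number $x_\Gamma$ such that $|x_j-x_\Gamma|\le T$ for $j\in\Gamma$. Suppose that $|x_j-x_{j'}|\ge1/T$ for indices in different groups, and put $H_\Gamma(t)=e^{-x_\Gamma t}F_\Gamma(t)$. For all $\tau\in[0,1]$ outside a set of measure $1/T$,*

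$$
\max_\Gamma M(H_\Gamma,1)\lesssim_T|F(i\tau)| .
$$

## B Proofs

**Notation and terminology.** Replacing $T$ by a fixed power of $T$, or chaining $\lesssim_T$ up to $T$ times, only changes its absolute constant. In B.3 and B.4, $\lesssim$ means $\lesssim_K$. For an index set $J$, we write $\nu_J$ for the corresponding part of $\nu$. Both sides of the stability inequality are continuous in the parameters, so it suffices to treat a countable dense set of pairs. This avoids questions of measurability.

### B.1 Proof of Theorem 1

Let $p=2k-1$. For a unit vector $z$ and $0\le j\le p$, set $\Sigma_j=\kappa(I-zz^\top)+(1+j/p)zz^\top$. Let $P$ and $Q$ be the sums of $2^{1-p}\binom pj\mathcal N(0,\Sigma_j)$ over even and odd $j$, respectively. Both belong to $\mathcal G$. With $u=z\cdot\omega$ and $v^2=|\omega|^2-u^2$,

$$
\varphi_{P-Q}(\omega)=2^{1-p}e^{-(\kappa v^2+u^2)/2}\big(1-e^{-u^2/(2p)}\big)^p .
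$$

Evaluating at $\omega=\sqrt p\,z$ gives $\mathrm{TV}(P,Q)\ge2^{-p}(e^{-1/2}-e^{-1})^p$.

On the other hand, $1-e^{-x}\le x$ and $v^{2p}e^{-\kappa v^2/2}\le(2p/(e\kappa))^p$. Hence

$$
|\varphi_{P-Q}(\omega)|\le2^{1-p}\big(u^2/(e\kappa v^2)\big)^p .
$$

Choose $z$ uniformly on the sphere. For $\omega\ne0$, the ratio $u^2/v^2$ is distributed as a ratio of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables. Since $d\ge16k$,

$$
\mathbb E(u^2/v^2)^{2p}=\frac{(4p-1)!!}{\prod_{j=1}^{2p}(d-1-2j)}\le(8p/d)^{2p}.
$$

Averaging over the frequencies, some $z$ satisfies $\|AP-AQ\|\le2^{1-p}(8p/(e\kappa d))^p$. Therefore $\Lambda\ge\frac12\big((\sqrt e-1)\kappa d/(8p)\big)^p$, which implies the claim. ∎

### B.2 Proof of Proposition 2

Finite Gaussian mixtures are identifiable. Near an interior parameter with distinct means, a stable sketch therefore gives a continuous injection from an open subset of $\mathbb R^D$ into $\mathbb R^{2m}$. Invariance of domain yields $2m\ge D$.

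For the second bound, put $r=4\sqrt{kd}$. We may assume $R>kr$. The ball of radius $R$ contains at least $(R/r)^d$ points that are pairwise more than $r$ apart. Their $k$-subsets define at least $(R/(kr))^{kd}$ mixtures with equal weights and identity covariances.

Given two of these mixtures, take a ball of radius $r/2$ around a mean used only by the first. Since $\mathbb P(|g|>r/2)\le1/(4k)$, the first gives this ball mass at least $3/(4k)$ and the second at most $1/(4k)$. The sketches are thus $1/(2k\Lambda)$-separated in the unit ball of $\mathbb R^{2m}$, so there are at most $(1+4k\Lambda)^{2m}$ of them. ∎

### B.3 Proof of Theorem 6

Fix $K$, put $N=2K-2$, and write

$$
[\nu]_{\theta_*,b}=\max_{\ell\le N}b^{N-\ell}\|a_\ell(g)\|_2 .
$$

This is nondecreasing in $b$. Multiplying $b$ by $\lambda\ge1$ increases it by a factor of at most $\lambda^N$.

Let $\rho_\theta=\max\{|\mu\cdot g|,|g^\top\Sigma g|^{1/2}\}$. For $r\ge2$, Lemma 7 gives

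$$
\|\rho_\theta\|_r\le2\sqrt r\,|\theta|,\qquad \mathbb P(\rho_\theta<\varepsilon|\theta|)\le C\varepsilon. \tag{3}
$$

#### Changing the reference

Suppose that $|\theta_*-\theta'_*|\le b$. Passing to $\theta_*'$ multiplies (2) by an exponential. By Cauchy's estimate, its degree-$\ell$ part at $g$ has modulus at most $e^{3/2}\rho_{\theta_*-\theta'_*}^\ell$. For $\ell\le N$, that part has $L^4$ norm $\lesssim b^\ell$. Hölder's inequality and Lemma 7 give

$$
[\nu]_{\theta'_*,b}\lesssim[\nu]_{\theta_*,b}. \tag{4}
$$

In the next two steps the reference is $\theta_1$, and $h=\max_{j,j'}|\theta_j-\theta_{j'}|$.

#### Clusters of small diameter

Fix $g$ and let $\rho=\max_j\rho_{\theta_j-\theta_1}$. Apply Lemmas 12 and 14 to $F(t)=\sum_\ell a_\ell(g)(t/\rho)^\ell$, whose parameters satisfy $|x_j|,|y_j|\le1$. Cauchy's estimate at radius $\sqrt\ell$ gives, for $\ell>N$,

$$
|a_\ell(g)|\le\exp(K^C\ell)\,\ell^{-\ell/2}\sum_{j=0}^N\rho^{\ell-j}|a_j(g)| .
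$$

This also holds when $\rho=0$. By (3), $\|\rho\|_{4\ell}\le4K\sqrt\ell\,h$. Hölder's inequality and Lemma 7 then give

$$
\|a_\ell(g)\|_2\le\Lambda_1^\ell\,h^{\ell-N}[\nu]_{\theta_1,h}\qquad(\ell>N),
$$

with $\Lambda_1=\exp(K^C)$. If $h\le h_0:=1/(2\Lambda_1)$, it follows that $\sum_{\ell\ge0}\|a_\ell(g)\|_2\lesssim[\nu]_{\theta_1,1}$.

In this case, write

$$
\nu=\nu'*\mathcal N(\mu_1,\Sigma_1-I),\qquad \nu'=\sum_jc_j\,\mathcal N(\mu_j-\mu_1,\ I+\Sigma_j-\Sigma_1).
$$

Since $\|\Sigma_j-\Sigma_1\|_{\rm op}\le h^2\le1/4$, the measure $\nu'$ has a square-integrable density $f$ with respect to $\mathcal N(0,I)$. Expand $f=\sum_\alpha f_\alpha\mathrm{He}_\alpha$ in monic Hermite polynomials. Then

$$
\sum_\ell a_\ell(u)=\mathbb E\big[f(g)e^{u\cdot g-|u|^2/2}\big]=\sum_\alpha f_\alpha u^\alpha .
$$

The degree-$\ell$ Hermite component of $f$ is therefore also the degree-$\ell$ Hermite component of $a_\ell$, so its norm is at most $\|a_\ell(g)\|_2$. Consequently,

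$$
\|\nu\|_1\le\|\nu'\|_1\le\|f(g)\|_2\lesssim[\nu]_{\theta_1,1}\qquad(h\le h_0). \tag{5}
$$

#### Clusters of large diameter

Suppose that $h>h_0$. The graph joining parameters at distance less than $h/K$ is disconnected. We can thus split the indices into nonempty sets $J$ and $J^c$ at mutual distance at least $h/K$.

Consider $F(t)=\sum_\ell a_\ell(g)(t/h)^\ell$. By (3) and Markov's inequality, with probability at least $1/2$ both of the following hold for a suitable $T=K^C$:

- $F$ and $J$ satisfy the assumptions of Lemma 13;
- $|a_\ell(g)|\le T\|a_\ell(g)\|_2$ for every $\ell\le N$.

Let $a_\ell^J$ be the polynomials (2) for $\nu_J$. On this event, Lemmas 13 and 14 give

$$
h^{-\ell}|a^J_\ell(g)|\le M(F_J,1)\lesssim M(F,1)\lesssim h^{-N}[\nu]_{\theta_1,h}.
$$

By Lemma 7, a polynomial of degree at most $N$ that is bounded by $B$ with probability $1/2$ has $L^2$ norm at most $(CN)^NB$. Applying this to $J$ and $J^c$ yields

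$$
[\nu_J]_{\theta_1,h}+[\nu_{J^c}]_{\theta_1,h}\lesssim[\nu]_{\theta_1,h}. \tag{6}
$$

#### Induction

We claim that $\|\nu\|_1\le\Lambda_2^{K'}[\nu]_{\theta_*,b}$ whenever $\nu$ has $K'\le K$ components within distance $b\ge h_0$ of $\theta_*$. Here $\Lambda_2=\exp(K^C)$.

First move the reference to $\theta_1$ by (4). If $h\le h_0$, which includes the case $K'=1$, use (5) and $1\le b/h_0$. Otherwise apply the induction hypothesis to $\nu_J$ and $\nu_{J^c}$, with reference $\theta_1$ and radius $h$. Then use (6) and $h\le2b$. The theorem follows since $\Lambda_2^K\lesssim1$. ∎

### B.4 Proofs of Theorem 3 and Corollary 4

Let $K=2k$, $N=2K-2$ and $\nu=P-Q\neq0$.

#### Grouping the components

Join two components of $\nu$ when their means are within distance $s$, and call the connected components *groups*. Fix an $s$-net of the ball of radius $R$ with at most $(1+2R/s)^d$ points. For each group $\Gamma$, choose a net point $z_\Gamma$ within $s$ of one of its means. The partition and these points form the *type* of $(P,Q)$. There are at most $K^K(1+2R/s)^{Kd}$ types.

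Let $a_{\Gamma,\ell}$ be the polynomials (2) for $\nu_\Gamma$ with reference $(z_\Gamma,0)$, and set

$$
\sigma_\Gamma=\max_{\ell\le N}s^{-\ell}\|a_{\Gamma,\ell}(g)\|_2,\qquad\sigma=\max_\Gamma\sigma_\Gamma .
$$

We have $|\theta_j-(z_\Gamma,0)|\le Ks$ for $j\in\Gamma$. Applying Theorem 6 to each group gives

$$
\|\nu\|_1\lesssim s^N\sigma. \tag{7}
$$

#### A single frequency

Given $g$, define $F$ by $x_j=\mu_j\cdot g/s$ and $y_j=g^\top\Sigma_jg/s^2$, and put $x_\Gamma=z_\Gamma\cdot g/s$. Then

$$
\varphi_\nu(\omega)=F(i\tau)=\sum_\Gamma e^{iz_\Gamma\cdot\omega}H_\Gamma(i\tau),\qquad H_\Gamma(t)=\sum_\ell a_{\Gamma,\ell}(g)(t/s)^\ell .
$$

Consider the conditions

$$
|x_j-x_\Gamma|\le T,\qquad|y_j|\le T,\qquad|a_{\Gamma,\ell}(g)|\le T\sigma s^\ell \tag{8}
$$

for all $\Gamma$, all $j\in\Gamma$ and all $\ell\le N$. By Markov's inequality, they fail with probability at most $CK^2/T$. The probability that $|x_j-x_{j'}|<1/T$ for some indices in different groups is at most $K^2/T$. By Lemma 7 and Cauchy's estimate, $\sigma\lesssim_T\max_\Gamma M(H_\Gamma,1)$ except with probability $1/T$.

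Take $T$ to be a large fixed power of $K$, and apply Lemma 15 conditionally on $g$. For some $\lambda=\exp(-K^C)$,

$$
\mathbb P\big(\text{(8) holds and }|\varphi_\nu(\omega)|\ge\lambda\sigma\big)\ge1-\frac1{32K^2}. \tag{9}
$$

This step applies to any signed mixture of at most $K$ components from the model.

#### Counting patterns

Under (8), Lemmas 14 and 12 give $M(H_\Gamma,2)\lesssim\sigma$. Truncating $H_\Gamma$ at degree $L$ changes it by at most $2^{-L}M(H_\Gamma,2)$ on the unit disc. Hence, for a suitable $L=K^C$, condition (8) implies that

$$
\psi(\omega)=\sum_\Gamma e^{iz_\Gamma\cdot\omega}\sum_{\ell\le L}i^\ell a_{\Gamma,\ell}(\omega)
$$

is within $\lambda\sigma/4$ of $\varphi_\nu(\omega)$.

Call a draw $(\tau,g)$ *good* for $(P,Q)$ if (8) holds and $|\psi(\omega)|\ge3\lambda\sigma/4$, and *bad* otherwise. A good draw has $|\varphi_\nu(\omega)|\ge\lambda\sigma/2$. By (9), a draw is bad with probability at most $1/(32K^2)$.

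Fix the type and the draw, and regard $\sigma$ as an additional free variable. Goodness is then decided by the signs of at most $K^C$ polynomials of degree at most $K^C$ in $D'=2D+1$ variables. By Lemma 10, the number of patterns of good and bad among any $M\ge D'$ draws is at most

$$
\Pi(M)=K^K(1+2R/s)^{Kd}\,(K^CM/D')^{D'}. \tag{10}
$$

#### Uniformity

Let $E$ be the event that some pair has at least $m/2$ bad draws among the $m$ used by the sketch. Extend the sample independently to $16K^2m$ draws. For a pair witnessing $E$, Markov's inequality shows that with probability at least $1/2$ at most $m$ new draws are bad. In that case the pair has at most $2m$ bad draws in total, and at least $m/2$ of them lie in the first $m$ positions.

Condition on the extended sample and permute it at random. A fixed set of at most $2m$ draws has at least $m/2$ members in the first $m$ positions with probability at most $2^{2m}(16K^2)^{-m/2}=K^{-m}$. Thus

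$$
\mathbb P(E)\le2\,\Pi(16K^2m)\,K^{-m}\le\delta,
$$

where the last step uses (10), $K\le D$ and the assumption on $m$.

Outside $E$, every pair satisfies $\|A\nu\|^2\ge\lambda^2\sigma^2/8$. Together with (7), this proves Theorem 3.

#### The decoder

For any $P\in\mathcal G$, the definition of $\widehat P$ gives

$$
\mathrm{TV}(\widehat P,P)\le2\Lambda\|AP-y\|\le4\Lambda\,\mathrm{TV}(P,\pi)+2\Lambda\|A\pi-y\| .
$$

The vector $y$ is an average of $n$ independent unit vectors with mean $A\pi$, so $\mathbb E\|A\pi-y\|\le n^{-1/2}$. The triangle inequality proves Corollary 4. ∎

### B.5 Proof of Theorem 5

Let $K=2k$ and $S=C_1s\sqrt{\log K}$, with $C_1$ large enough that $S\ge24s$. Define *blocks* in the same way as groups, using distance $S/3$ instead of $s$. By separation, a block has at most two components. Each block is a union of groups.

Keep the notation of B.4, but now take $N=2$ and $\sigma^2=\sum_\Gamma\sigma_\Gamma^2$. Theorem 6 for two components gives

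$$
\|\nu\|_1\le Cs^2\sqrt K\,\sigma. \tag{11}
$$

#### Upper bound for one group

Write

$$
\Phi_\Gamma(\omega)=\sum_{j\in\Gamma}c_je^{E_j},\qquad E_j=i(\mu_j-z_\Gamma)\cdot\omega-\omega^\top\Sigma_j\omega/2 .
$$

We claim that, for fixed $\tau\in[1/2,1]$, $v\in\mathbb R^d$ and $r\ge2$,

$$
\|\Phi_\Gamma(\tau(g+iv)/s)\|_r\le Cr\,e^{C|v|^2}\sigma_\Gamma. \tag{12}
$$

Label the components $1$ and $2$, taking $c_2=0$ and $\theta_2=\theta_1$ for a singleton. Put $(\mu,\Sigma)=\theta_2-\theta_1$. With reference $\theta_1$, the first three polynomials in (2) are

$$
c_1+c_2,\qquad c_2\,\mu\cdot g,\qquad c_2\{(\mu\cdot g)^2+g^\top\Sigma g\}/2 .
$$

Inequality (4) for two components, together with $|\mu|\le s$, gives

$$
|c_1+c_2|+|c_2||\mu|/s+|c_2|\,\|g^\top\Sigma g\|_2/s^2\le C\sigma_\Gamma .
$$

At $\omega=\tau(g+iv)/s$ we have $\operatorname{Re}E_j\le2|v|+|v|^2/2$. Therefore

$$
|\Phi_\Gamma|\le e^{2|v|+|v|^2/2}\big(|c_1+c_2|+|c_2||E_2-E_1|\big).
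$$

The quadratic polynomial $c_2(E_2-E_1)$ has $L^2$ norm at most $C(1+|v|^2)\sigma_\Gamma$. Lemma 7, applied to its real and imaginary parts, proves (12).

#### Second moment

Take groups $\Gamma,\Gamma'$ in different blocks, and put $z=z_\Gamma-z_{\Gamma'}$. Then $|z|\ge S/4$. Their cross term in $\mathbb E|\varphi_\nu(\omega)|^2$ is

$$
\mathbb E\big[e^{iz\cdot\omega}\Phi_\Gamma(\omega)\Phi_{\Gamma'}(-\omega)\big].
$$

For fixed $\tau$, the integrand, including the Gaussian density, is entire in $g$ and has Gaussian decay on horizontal strips. We may therefore shift $g$ to $g+iv$. By (12) and Cauchy–Schwarz, the cross term has modulus at most

$$
C\exp(-\tau z\cdot v/s+C|v|^2)\,\sigma_\Gamma\sigma_{\Gamma'}.
$$

Taking $v$ to be a small constant multiple of $z/s$ bounds this by $Ce^{-cS^2/s^2}\sigma_\Gamma\sigma_{\Gamma'}$.

For each block $B$, inequality (9) for two components gives $\mathbb E|\varphi_{\nu_B}(\omega)|^2\ge c\sum_{\Gamma\subset B}\sigma_\Gamma^2$. The cross terms sum to at most $CKe^{-cS^2/s^2}\sigma^2$. For large $C_1$ we conclude that $\mathbb E|\varphi_\nu(\omega)|^2\ge2\lambda^2\sigma^2$, where $\lambda>0$ is now an absolute constant.

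#### Uniformity

By (12), $\|\varphi_\nu(\omega)\|_{2r}\le Cr\sqrt K\sigma$. Hölder's inequality gives

$$
\lambda^2\sigma^2\le Cr^2K\sigma^2\,\mathbb P\big(|\varphi_\nu(\omega)|\ge\lambda\sigma\big)^{1-1/r}.
$$

With $r=2+\log K$, this probability is at least $2p$, where $p=c/(K\log^2K)$.

Choose $T=K^C$ so that (8) fails with probability at most $p$. Define good draws as in B.4, using the present $N$, $\sigma$ and $\lambda$. The truncation argument remains valid because each group has at most two components, and so does (10).

A draw is now good with probability at least $p$. The assumption on $m$ gives $4\Pi(2m)e^{-mp/16}\le\delta$. By Lemma 11, with probability at least $1-\delta$ every pair has at least $mp/2$ good draws. Then $\|A\nu\|^2\ge cp\sigma^2$, and (11) completes the proof. ∎

### B.6 Proof of Lemma 12

#### Factorization

We use the classical Frobenius factorization of a differential operator. After merging equal exponents, the functions $e^{q_j}$ are linearly independent, since they grow at different rates as $t\to+\infty$. For an index set $I$, their Wronskian is

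$$
W_I=p_I\exp\Big(\sum_{j\in I}q_j\Big),
$$

where $p_I$ is a nonzero polynomial of degree at most $K^2/2$. We set $p_\emptyset=1$.

Let $\mathcal L_I$ be the unique monic differential operator of order $|I|$ that annihilates $e^{q_j}$ for all $j\in I$. For $j\notin I$ we have $\mathcal L_Ie^{q_j}=\pm W_{I\cup j}/W_I$. Uniqueness then gives

$$
\mathcal L_{I\cup j}=(\partial_t-\gamma_{I,j})\mathcal L_I,\qquad\gamma_{I,j}=q_j'+\frac{p'_{I\cup j}}{p_{I\cup j}}-\frac{p'_I}{p_I}. \tag{13}
$$

At distance at least $a$ from the zeros of $p_Ip_{I\cup j}$, we have $|\gamma_{I,j}-q_j'|\le K^2/a$.

Suppose that $I$ is built one index at a time, and that every coefficient $\gamma$ encountered is holomorphic and bounded by $B$ on the disc of radius $a$ about $t$. Cauchy's estimate on discs shrinking by $a/K$ gives

$$
|\mathcal L_IF(t)|\le(K/a+B)^{|I|}\max_{|w|\le a}|F(t+w)|. \tag{14}
$$

#### Growth along a path

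Let $I_j=\{1,\dots,j\}$, and let $Z$ collect the zeros of the $p_{I_j}$. Then $|Z|\le T^3$. Put $a=1/(8T^3)$.

By considering the arguments and moduli of these zeros, we find a ray $\{ue^{i\alpha}:u\ge1/2\}$ and a circle $|t|=r'\in[r,r+1]$ that both stay at distance at least $2a$ from $Z$.

The functions $f_j=\mathcal L_{I_j}F$ satisfy

$$
f_0=F,\qquad f_j'=\gamma_{I_j,j+1}f_j+f_{j+1},\qquad f_K=0 .
$$

At the start of the ray, (14) bounds all of them by $(T^C\xi)^KM(F,1)$. Any point of the circle is reached by following the ray and then the circle, for a length of at most $10r$. Along this path the coefficients are bounded by $T^C(r+\xi)$. Grönwall's inequality and the maximum principle prove the lemma. ∎

### B.7 Proof of Lemma 13

We may assume that $J$ and $J^c$ are nonempty.

#### A pointwise inequality

Order $J$ and $J^c$. Call $I$ *initial* if it is the union of an initial segment of each. There are at most $K^2$ initial sets, so the set $Z$ of zeros of their polynomials $p_I$ has at most $K^4$ points.

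Suppose that $t$, $a$, $B$ and $\beta$ satisfy the following conditions:

- $t$ is at distance at least $2a$ from $Z$;
- all $|q_j'|$ are at most $B$ on the disc of radius $a$ about $t$;
- $|q_j'(t)-q_{j'}'(t)|\ge\beta\ge2K^2/a$ for all $j\in J$ and $j'\notin J$.

We claim that

$$
|F_J(t)|\le(12B/\beta)^K\max_{|w|\le a}|F(t+w)|. \tag{15}
$$

For initial $I$, put $v_I=(2/\beta)^{|I|}|\mathcal L_IF_J(t)|$. If $I$ contains neither $J$ nor $J^c$, let $j$ and $j'$ be their next elements. By (13),

$$
\mathcal L_{I\cup j}F_J-\mathcal L_{I\cup j'}F_J=(\gamma_{I,j'}-\gamma_{I,j})\,\mathcal L_IF_J .
$$

The factor on the right has modulus at least $\beta/2$ at $t$. Hence $v_I\le v_{I\cup j}+v_{I\cup j'}$.

If $I\supset J$, then $v_I=0$. If $I\supset J^c$, then $\mathcal L_IF_J=\mathcal L_IF$. Since $K/a+B+K^2/a\le B+\beta\le3B$, inequality (14) bounds $v_I$ by $(6B/\beta)^K$ times the maximum in (15). The recursion from $I=\emptyset$ has at most $2^K$ leaves, which proves (15).

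#### Choosing a circle

Set $a=64T^7$ and $U=16T^4a$. Add to $Z$ the zeros of the linear functions $q_j'-q_{j'}'$ for $j\in J$ and $j'\notin J$. The resulting set has at most $2T^4$ points. Some circle centered at zero, with radius in $[U,2U]$, therefore stays at distance at least $2a$ from it.

Let $t$ lie on this circle. If $|y_j-y_{j'}|\ge1/(4UT)$, then

$$
|q_j'(t)-q_{j'}'(t)|\ge\frac{2a}{4UT}=\frac1{32T^5}.
$$

Otherwise $|x_j-x_{j'}|\ge1/T$, and the same difference is at least $1/(2T)$.

Thus (15) applies with $\beta=1/(32T^5)$ and $B=T(1+3U)$. The maximum principle and Lemma 12 give $M(F_J,1)\lesssim_TM(F,3U)\lesssim_TM(F,1)$. ∎

### B.8 Proof of Lemma 14

We may normalize $M(F,1)=1$. By Lemma 12, $|F(t)|\le e^{L(1+|t|^2)}$ for some $L=T^C\ge T$. Let $f$ be the density of $\sum_jc_j\mathcal N(x_j,y_j+4L)$, so that

$$
\int e^{tu}f(u)\,du=e^{2Lt^2}F(t).
$$

Fourier inversion on the lines $\operatorname{Re}t=\pm2$ gives $|f(u)|\le e^{13L-2|u|}$. Evaluating at a point of the unit circle where $|F|=1$ gives $\int e^{|u|}|f(u)|\,du\ge e^{-2L}$.

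By Lemma 8, $f$ changes sign at no more than $2K-2$ points $z_j$. Let $E$ consist of the $u\in[-20L,20L]$ at distance at least $e^{-20L}$ from all these points. Then

$$
\int_{E^c}e^{|u|}|f(u)|\,du\le(2+4K)e^{-7L}\le\tfrac12e^{-2L},
$$

and hence $\int_E|f|\ge\frac12e^{-22L}$.

Let $p(u)=\prod_j(u-z_j)/(1+|z_j|)$. The product $pf$ has constant sign, and $|p|\ge(e^{-20L}/(2+20L))^{2K}$ on $E$. It follows that $1\lesssim_T|\int pf|$.

The absolute values of the coefficients of $p$ sum to at most one. Thus $1\lesssim_T\max_{\ell\le2K-2}|\int u^\ell f(u)\,du|$. These moments are the derivatives of $e^{2Lt^2}F(t)$ at zero, and Leibniz's rule finishes the proof. ∎

### B.9 Proof of Lemma 15

#### Local growth at most points

Suppose that $|x_j|\le\xi$ with $\xi\ge1$. We claim that, for $\tau\in[0,1]$ outside a set of measure $\eta=1/(4T^2)$,

$$
|F(i\tau+w)|\le\exp\big(T^C(1+\xi^2|w|^2)\big)\,|F(i\tau)|\qquad\text{whenever }|i\tau+w|\le2. \tag{16}
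$$

We may assume $F\not\equiv0$. Lemma 12 gives $M(F,9)\le e^LM(F,1)$ with $L=T^C\xi$. Choose $t_*$ on the unit circle with $|F(t_*)|=M(F,1)$. Let $p$ be the monic polynomial whose zeros, with multiplicity, are those of $F$ in $|t-t_*|\le4$. Jensen's formula gives $\deg p\le2L$.

On the circle $|t-t_*|=8$ we have $|p(t)|\ge|p(t_*)|$. By the maximum principle, on $|t-t_*|\le4$ we can therefore write $F=pe^\chi$ with $\operatorname{Re}\chi\le\operatorname{Re}\chi(t_*)+L$. The Borel–Carathéodory inequality yields $|\chi'|\le CL$ on $|t|\le2$.

Since $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$, we obtain

$$
\log\frac{|F(i\tau+w)|}{|F(i\tau)|}\le CL|w|+|w|\Big|\sum_z\frac1{i\tau-z}\Big|+\frac{|w|^2}2\sum_z\frac1{|i\tau-z|^2},
$$

where the sums run over the zeros of $p$.

By Lemma 9, the first sum has modulus at most $CL/\eta$ outside a set of measure $\eta/2$. For the second, discard the $\tau$ within $\eta/(16L)$ of some $\operatorname{Im}z$, which removes measure at most $\eta/4$. The integral of the second sum over the remaining $\tau$ is at most $CL^2/\eta$. By Markov's inequality, that sum is at most $CL^2/\eta^2$ outside a further set of measure $\eta/4$. This proves (16).

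#### Recursion over the groups

Let $J$ be a union of groups, and let $\xi$ be the diameter of $\{x_j:j\in J\}$. Subtract $\min_{j\in J}x_j$ from these $x_j$ and from the corresponding $x_\Gamma$. This changes neither the functions $H_\Gamma$ nor the modulus of any partial sum on the imaginary axis. Put $\xi_0=32T^9$.

Suppose first that $\xi\le\xi_0$. Applying (16) with $\xi_0$ gives $M(F_J,1)\lesssim_T|F_J(i\tau)|$ outside a set of measure $\eta$. Lemma 13, with $\xi_0$ in place of $T$, then gives

$$
M(H_\Gamma,1)\le e^{\xi_0+T}M(F_\Gamma,1)\lesssim_T|F_J(i\tau)|\qquad\text{for every }\Gamma\subset J .
$$

Suppose next that $\xi>\xi_0$. Two consecutive values $x_j$ are then separated by at least $\xi/T>2T$. This gap splits $J$ into $J_1$ and $J_2$ without cutting a group. Apply (15) to this split at $t=i\tau$, with

$$
a=2T^3/\xi,\qquad B=2\xi,\qquad\beta=\xi/T .
$$

The choice of $\beta$ is valid because the real part of $q_j'(i\tau)-q_{j'}'(i\tau)$ is $x_j-x_{j'}$. The distance condition excludes a set of measure at most $4aT^4\le\eta$. Combining (15) with (16), we obtain

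$$
|F_{J_1}(i\tau)|+|F_{J_2}(i\tau)|\lesssim_T|F_J(i\tau)|
$$

outside a set of measure $2\eta$.

Start from the full index set, and split until the first case applies. There are at most $K-1$ splits and $K$ final sets. The total excluded measure is at most $3K\eta\le1/T$, and chaining the inequalities proves the lemma. ∎
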